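# Draining in the Mirror Space (DIMS): Locally Optimal Load Balancing in poly(L, Δ) Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In locally optimal load balancing, every node of a network of maximum degree $\Delta$ holds at most $L$ indivisible tokens. The nodes must move tokens until adjacent loads differ by at most one. Feuilloley, Hirvonen and Suomela (DISC 2015) showed that the number of rounds can be made independent of the size of the network. Their bound is polynomial in $L$ and $\Delta$ for divisible load but exponential in $L$ for indivisible tokens. They left open whether a polynomial bound is possible in the latter case.

We prove that it is. Our algorithm, draining in the mirror space (DIMS), is deterministic and runs in $O(L^8(L+\Delta)^3\Delta^4\log^4\Delta)$ rounds. It needs no identifiers, and its messages have $O(L\log\Delta)$ bits. DIMS aggregates the availability of destinations by a power mean of high degree. This mean is linear in the mirror space, where it defines a routing rule. In the original space it is close to a maximum, so it certifies exact termination. A system of credits makes indivisible tokens follow the routing rule closely enough for every individual token to make progress.

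## I. Introduction

Balancing load over a whole network takes time that grows with its diameter. A weaker goal is a state in which no token gains by moving to a neighbor, so that adjacent loads differ by at most one. Feuilloley, Hirvonen and Suomela [2] introduced this task as *locally optimal load balancing* and showed that its round complexity can be bounded in terms of $L$ and $\Delta$ alone. It is $\Theta(L)$ on paths. On general graphs they obtained $\mathrm{poly}(L,\Delta)$ rounds for divisible load and $\Delta^{O(L)}$ rounds for indivisible tokens. Whether $\mathrm{poly}(L,\Delta)$ rounds suffice for indivisible tokens was left open.

Later work clarified the difficulty. The algorithm of [2] computes maximal matchings in virtual graphs whose degree is exponential in $L$. Balliu et al. [4] proved that a maximal matching algorithm whose running time is independent of the network size needs time linear in the degree. A faster general matching routine therefore cannot close the gap. Brandt et al. [3] obtained polynomial bounds for the related *token dropping game*, in which each edge is used at most once. In load balancing, one edge may have to carry exponentially many tokens.

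A related construction appears in distributed learning. In their AIMS framework, Yang, Du, Wibisono and Baker [1] map values through $h(z)=z^p$, average them linearly, and map back. They observe that a large $p$ suppresses the effect of skewed averaging weights, which they call *skew correction*. Lemma 1 shows a similar effect for weights that are skewed by a factor exponential in $L$.

Our **main contributions** are the following.

- We solve discrete locally optimal load balancing deterministically in $\mathrm{poly}(L,\Delta)$ rounds, which answers the question of [2]. Message length and local computation are also polynomial in $L$ and $\Delta$.
- We prove the corresponding bound for token dropping with reusable edges on every layered graph.
- We give a protocol that drains a layered graph through exits that an adversary may close at any time. In each stage, every token of the top layer either moves or loses more than half of its paths to open exits.

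Section II states the problem and the obstacles. Section III specifies DIMS, Section IV analyzes it, and Section V concludes. The longer proofs are in the Appendix. No proof relies on an outside result.

## II. Problem Formulation and Motivation

### A. Problem Formulation

The network is a graph $G=(V,E)$ with $n$ nodes and degrees at most $\Delta$, where $\Delta\ge2$. Communication proceeds in synchronous rounds. Nodes know $L$ and $\Delta$ and have numbered ports, but they have no identifiers and do not know $n$.

The input is a load $x:V\to\{0,\dots,L\}$. The nodes must compute integers $f(u,v)=-f(v,u)$ on the edges such that the new loads

$$y(v)=x(v)+\sum_{u:\{u,v\}\in E}f(u,v)$$

satisfy

$$0\le y(v)\le L\quad(v\in V),\qquad |y(u)-y(v)|\le1\quad(\{u,v\}\in E).\tag{1}$$

We solve a more general problem. A *layered graph* has vertices, called *slots*, in layers $0,\dots,k-1$, with layer $0$ on top. Every arc leads from a *parent* in one layer to a *child* in the next. A slot is either *occupied* by one token or *empty*. Paths are directed and may have length zero.

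A *descent* from a set $X$ of occupied slots to a set $X'$ is a nonnegative integer flow on the arcs whose inflow minus outflow is $\mathbf 1_{X'}-\mathbf 1_X$. Arcs have no capacity limits, and tokens may pass through occupied slots. A configuration is *settled* if no arc leads from an occupied slot to an empty one. The *settling problem* asks for a descent to a settled configuration. Section IV-D reduces (1) to this problem.

### B. Motivation

Join the roots of two complete binary trees of depth $L$. Give load $L$ to every node of one tree and load $0$ to every node of the other. In any solution of (1), one root changes its load by at least $\lfloor L/2\rfloor$. It follows that $2^{\Omega(L)}$ tokens cross the joining edge, so tokens must travel in batches.

A batch has to be assembled before it is known whether there is room for it. We therefore first study a one-sided problem, in which tokens are offered to exits, called *gates*, that may refuse them and close. A token can reach exponentially many gates and cannot try them one at a time.

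Give a slot of the last layer the value $z=1$ if its gate is open and $z=0$ otherwise. Let $d$ exceed every out-degree, and aggregate upwards in the mirror space of $h(z)=z^p$:

$$z_u=h^{-1}\Big(\frac1d\sum_{v\text{ child of }u}h(z_v)\Big).\tag{2}$$

For example, let $d=4$ and suppose that a single path, of ten arcs, leads from $u$ to an open gate. Linear aggregation gives $z_u\approx10^{-6}$, whereas $p=20$ gives $z_u=1/2$. For $p=20$, a value below $1/2$ therefore proves that no open gate is reachable. It is enough to halve the mirror value $h(z_u)$ twenty times.

Divisible load achieves this halving easily. If it is split in proportion to mirror values, then either half of it reaches gates that stay open, or the mirror value of its origin halves. An indivisible token follows only one path, and the gate at the end of that path may close every time.

DIMS overcomes this by using the slots below the top layer. A slot that is often empty can often invite a top token. A slot that is often occupied can often lend its own token to an offer. Once an offer has been accepted, a top token may leave in place of the token that was offered. Top tokens are thus assigned only to places that are already guaranteed.

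## III. The DIMS Framework

### A. Overview

In the *draining problem*, every slot of the last layer has its own gate. In each *iteration*, the protocol offers a nonnegative integer number of tokens to each gate. The gate answers with the number it accepts, and exactly that many tokens must then leave through it. Tokens may also descend within the graph.

Gates start *open*. A gate becomes permanently *closed* when it accepts less than it was offered. The goal is a configuration in which no token has a path to a slot with an open gate.

For $k$ layers with in-degrees and out-degrees at most $d-1$, set

$$p=\lceil k\log_2d\rceil,\qquad K=2(k+d)d^2,\qquad T=12pkK,\qquad\delta=\frac1{2kd}.$$

The protocol **Drain** runs $p$ *stages* of $T$ iterations each. It then disregards the top layer and repeats on the remaining layers, with the same parameters. When only the last layer remains, each of its tokens is offered to its own gate once.

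We now describe a stage. Number the remaining layers $0,\dots,\ell$, where $1\le\ell<k$.

**Routing.** Let $N_u$ be the number of paths from $u$ to slots whose gates are open at the start of the stage. For $u$ in layer $j$, equation (2) gives $h(z_u)=N_u/d^{\ell-j}$. Only *active* slots, those with $N_u>0$, take part in the stage. Every parent of an active slot is active. For each arc between active slots, put

$$P_{uv}=\frac{h(z_v)}{d\,h(z_u)}=\frac{N_v}{N_u}.\tag{3}$$

These numbers stay fixed during the stage, and $\sum_vP_{uv}=1$ for every active $u$ above the last layer.

**Splitting.** A slot repeatedly divides batches of items among a fixed set of at most $d$ destinations. It keeps a carry $r_i$ for each destination, set to zero at the start of the stage. To *split* $c$ items with shares $q_i\ge0$ summing to one, it chooses integers $b_i$ with

$$0\le b_i\le\lceil r_i+cq_i\rceil,\qquad\sum_ib_i=c.\tag{4}$$

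It sends $b_i$ items to destination $i$ and replaces $r_i$ by $r_i+cq_i-b_i$. Each slot keeps separate carries for downward and upward splitting. Here and below, free choices are made in port order.

**Credits and weights.** A *credit* is a guaranteed place for one token, valid for the current iteration only. It is either a *slot credit*, issued by an empty slot, or a *gate credit*, arising from an accepted offer. A slot is *retired* in iteration $\tau$ if it has issued $K$ slot credits in earlier iterations of the stage.

Credits travel upwards according to weights $\phi$. Every active top slot has the constant weight $\phi_u(\tau)=1/d$. For an active slot $v$ below the top layer, define

$$w_{uv}(\tau)=\delta\Big\lceil\frac{P_{uv}\phi_u(\tau)}{\delta}\Big\rceil,\qquad I_v(\tau)=\sum_{u\text{ parent of }v}w_{uv}(\tau),$$

$$\phi_v(\tau)=\begin{cases}0&\text{if }v\text{ is retired},\\ \max\{1,I_v(\tau)\}&\text{otherwise}.\end{cases}\tag{5}$$

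Call $v$ *light* if $I_v(\tau)\le1$ and *heavy* otherwise. The rounding to multiples of $\delta$ serves only to keep messages short.

> **Algorithm 1. Iteration $\tau$ of a stage.** "Occupied" and "empty" refer to the start of the iteration.
>
> 1. **Weights, top to bottom.** Compute (5).
> 2. **Offers, top to bottom.** Top slots send nothing. Every other slot $v$, retired or not, forms a batch of $F_v(\tau)$ units. The batch consists of the units received from its parents, plus one if $v$ is occupied. A slot above the last layer splits the batch among its active children with shares (3). A slot in the last layer offers the batch to its gate, which accepts $a_v(\tau)$ units.
> 3. **Credits, bottom to top.** A slot below the top layer issues one slot credit if it is empty, light and not retired. A slot in the last layer also obtains $a_v(\tau)$ gate credits. Let $c_v(\tau)$ count these credits together with those received from children. A retired slot discards its credits. Every other slot below the top layer splits them, with share $w_{uv}(\tau)/\phi_v(\tau)$ for each parent $u$. The remaining share goes to a dummy destination that discards credits.
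> 4. **Top tokens, top to bottom.** Every occupied top slot that received a credit sends its token to a child that sent it one. A slot $v$ assigns the tokens it receives to distinct credits among its $c_v(\tau)$. A token assigned to the slot credit of $v$ stays in $v$. A token assigned to a gate credit of $v$ leaves through the gate. A token assigned to a credit received from a child is sent to that child.
> 5. **Other tokens, bottom to top.** Each slot $v$ in the last layer has a demand of $a_v(\tau)$ minus the number of tokens that left through its gate in Step 4. A slot assigns its total demand to distinct units of its batch from Step 2. Choosing its own unit means giving up its own token. Choosing a unit received from a parent passes one unit of demand to that parent. The tokens given up flow down along the demands and leave through the gates.

### B. From Draining to Settling

The protocol **Settle** does nothing on a single layer. Otherwise it cuts the graph into the upper $\lceil k/2\rceil$ layers and the lower $\lfloor k/2\rfloor$ layers. It runs Drain on the upper part, and we call this the *outer* run.

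The answers of the outer gates are computed as follows. In each outer iteration, every slot $u$ in the last upper layer receives a *quota* equal to its offer. We then start a fresh *inner* run of Drain on the lower part, with all arcs reversed and with the empty slots playing the role of tokens. The inner gates sit at the first lower layer.

When the inner gate at $v$ receives an offer, $v$ asks its parents in the upper part, one after another, for the part of the offer not yet granted. Each parent grants as much as its remaining quota allows, serving simultaneous requests in port order. The inner gate accepts the total granted to $v$. This takes $O(d)$ rounds.

When the inner run ends, the outer gate at $u$ accepts the total that $u$ has granted. After the outer run ends, Settle calls itself on the upper part and then on the lower part.

## IV. Analytical Results

We first analyze one stage and then derive the main theorems. Table I collects the notation.

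**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $k$, $d$ | Number of layers, and strict bound on the degrees |
| $p$ | Degree of the power mean, and number of stages per layer |
| $T$ | Iterations per stage |
| $K$ | Slot credits issued before retirement |
| $N_u$, $P_{uv}$ | Path count and routing share |
| $\phi_v(\tau)$ | Weight of slot $v$ |
| $F_v(\tau)$, $c_v(\tau)$ | Batch size and number of credits at $v$ |
| $s_v(\tau)$ | $c_v(\tau)/\phi_v(\tau)$, or $0$ if $v$ is retired |
| $S_v$ | $\sum_{\tau=1}^Ts_v(\tau)$ |

### A. Assumptions

**Assumption 1 (Layered graph).** There are $k$ layers, and all in-degrees and out-degrees are at most $d-1$, where $d\ge2$. Each slot knows $k$, $d$, its layer, and which of its ports lead to parents. Messages can cross an arc in both directions.

**Assumption 2 (Gates).** A gate answers with an integer between zero and its offer. The answers are otherwise arbitrary and may depend on the entire execution so far.

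### B. Progress in the Mirror Space

**Lemma 1 (Skew correction).** *If $u$ has a path to a slot with an open gate, then $1/2\le z_u\le1$. Otherwise $z_u=0$.*

*Proof.* For $u$ in layer $j$ we have $z_u^p=N_u/d^{\ell-j}\le1$. If $N_u\ge1$, then $z_u^p\ge d^{-k}\ge2^{-p}$. ∎

**Lemma 2 (Splitting).** *Rule (4) can always be carried out. For every destination $i$ and every interval $J$ of iterations in a stage,*

$$\sum_{\tau\in J}b_i(\tau)\ge\sum_{\tau\in J}c(\tau)q_i(\tau)-d.$$

*Proof.* We maintain that the carries sum to zero and that each exceeds $-1$. Given this, the ceilings in (4) are nonnegative and sum to at least $c$, so the $b_i$ exist. The update preserves both properties. Every carry therefore lies in $(-1,d-1]$. Finally, $\sum_{\tau\in J}(b_i(\tau)-c(\tau)q_i(\tau))$ equals the carry before $J$ minus the carry after $J$. ∎

**Lemma 3 (Validity).** *Algorithm 1 moves tokens by a nonnegative integer flow along the arcs. Exactly $a_v(\tau)$ tokens leave through the gate at $v$, and no slot ends with more than one token.*

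*Proof.* In Step 4, an arc carries at most as many tokens downwards as it carried credits upwards. Hence $v$ receives at most $c_v(\tau)$ tokens, and the assignment exists. At most $a_v(\tau)$ of these tokens leave through a gate at $v$. A slot keeps at most one of them, and only if it was empty.

In Step 5, the demand at a last-layer slot lies between $0$ and $F_v(\tau)$. An arc carries at most as much demand upwards as it carried units downwards. Hence the demand at every slot $v$ is at most $F_v(\tau)$, and this assignment exists too. Only occupied slots below the top layer give up a token, and Step 4 did not alter those slots. ∎

**Lemma 4 (Weights).** *For every active $v$ below the top layer, $I_v(\tau)$ and $\phi_v(\tau)$ are nonincreasing in $\tau$, and $\phi_v(\tau)\le d^k$. Slots in layer $1$ are always light.*

*Proof.* Top weights are constant and retirement is permanent, so monotonicity follows from (5) by induction on the layer. Every weight is a multiple of $\delta$, so $w_{uv}\le\phi_u$. This gives $I_v\le1$ in layer $1$, and then $\phi_v\le d^{j-1}$ in layer $j$. ∎

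The next lemma shows that the weights are backed by real tokens, although they are defined without counting tokens.

**Lemma 5 (Supply).** *Let $\theta=1-\frac1{2k}$. For every active slot $v$ in layer $j\ge1$ and every interval $J=[a,b]$ of iterations,*

$$\sum_{\tau\in J}F_v(\tau)\ge\theta^j\sum_{\tau\in J}\phi_v(\tau)-2jK\phi_v(a).$$

*Proof.* See Appendix A. ∎

Credits per unit of weight obey the linear averaging rule (3), up to an error that does not grow with $T$.

**Lemma 6 (Aggregation of credits).** *If $u$ is active, lies above the last layer, and has $\phi_u(T)>0$, then*

$$S_u\ge\sum_vP_{uv}S_v-\frac{d^2}{\phi_u(T)},$$

*where $v$ ranges over the active children of $u$.*

*Proof.* See Appendix B. ∎

**Proposition 1 (Progress).** *Suppose that an active top slot $t$ is occupied at the end of a stage. Then its mirror value $h(z_t)$, recomputed at that time, is less than half of its value at the start of the stage.*

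*Proof.* See Appendix C. ∎

### C. Draining and Settling

**Theorem 1 (Draining).** *Under Assumptions 1 and 2, Drain solves the draining problem in a fixed number*

$$M=O\big(k^4(k+d)d^2\log^2d\big)$$

*of iterations. Apart from the time taken by the gates to answer, it uses $O(kM)$ rounds.*

*Proof.* Consider the $p$ stages run with a given top layer. No token enters this layer. Let $t$ be a top slot that is still occupied after these stages, and suppose that it still reaches an open gate. Then $t$ was active in all $p$ stages. Proposition 1 gives $h(z_t)<2^{-p}$, so $z_t<1/2$. This contradicts Lemma 1.

Later stages do not touch this layer, and gates never reopen during the run. In the final iteration, each token of the last layer either leaves or closes its gate. Hence no remaining token reaches an open gate.

There are $(k-1)pT+1$ iterations. Each consists of at most five sweeps through the layers. One further sweep per stage computes the path counts. ∎

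**Theorem 2 (Settling).** *Under Assumption 1, Settle solves the settling problem deterministically in*

$$O\big(k^8(k+d)^3d^4\log^4d\big)$$

*rounds. Messages have $O(k\log d)$ bits, and local computation is polynomial in $k$ and $d$. In each round, only arcs between one pair of consecutive layers are used.*

*Proof.* See Appendix D. ∎

### D. Application to Load Balancing

**Theorem 3 (Load balancing).** *Discrete locally optimal load balancing can be solved deterministically in an anonymous port-numbered network in*

$$O\big(L^8(L+\Delta)^3\Delta^4\log^4\Delta\big)$$

*rounds, with messages of $O(L\log\Delta)$ bits. Every token crosses at most $L-1$ edges.*

*Proof.* As in [2], view each node $v$ as a column of slots $(v,1),\dots,(v,L)$, of which the lowest $x(v)$ are occupied. Put $(v,i)$ in layer $L-i$. For $i\ge2$, add an arc from $(v,i)$ to $(u,i-1)$ whenever $u=v$ or $u$ is adjacent to $v$.

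Assumption 1 holds with $k=L$ and $d=\Delta+2$. Each node simulates its own column. Between two consecutive layers, an edge of $G$ corresponds to two arcs. The round and message bounds of Theorem 2 therefore carry over.

Run Settle, and let $y(v)\in\{0,\dots,L\}$ be the final number of tokens in column $v$. Let $f(u,v)$ be the total flow from column $u$ to column $v$ minus the total flow in the opposite direction. Summing flow conservation over column $v$ gives $y(v)=x(v)+\sum_uf(u,v)$.

The configuration is settled. The arcs within a column therefore force its occupied slots to be $(v,1),\dots,(v,y(v))$. If $y(v)\ge2$ and $u$ is adjacent to $v$, then $(u,y(v)-1)$ is occupied, so $y(u)\ge y(v)-1$. This inequality is trivial when $y(v)\le1$. Thus (1) holds.

Finally, the flow decomposes into directed paths, each with at most $L-1$ arcs. ∎

**Corollary 1.** *The problem can be solved deterministically in $\mathrm{poly}(L,\Delta)$ rounds with one-bit messages, and hence in the CONGEST model.*

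*Proof.* Pad all messages to a common length and send them one bit at a time. ∎

### E. Comparison to Previous Work

Table II lists the bounds known to us that do not depend on $n$.

**Table II. Round complexity independent of $n$**

| Source | Problem | Rounds |
|---|---|---|
| [2] | Discrete load, paths | $\Theta(L)$ |
| [2] | Divisible load, all graphs | $\mathrm{poly}(L,\Delta)$ |
| [3] | Token dropping, each edge used once | $O(L\Delta^2)$ |
| [2] | Discrete load, all graphs | $\Delta^{O(L)}$ |
| **Theorem 3** | **Discrete load, all graphs** | $\mathrm{poly}(L,\Delta)$ |

One can also combine the reduction of [2] with the matching algorithms of [5] or [6]. This gives $\mathrm{poly}(L,\log\Delta)\cdot\log n$ rounds deterministically, or $\mathrm{poly}(L,\log\Delta,\log\log n)$ rounds with randomization. These bounds are smaller than ours for many parameter values. They use large messages and grow with $n$, so they do not answer the question of [2].

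The lower bound on paths shows that the dependence on $L$ must be at least linear. For the settling problem the same holds for $d$, because settling two layers contains bipartite maximal matching [4]. Theorem 2 does not give a fast maximal matching between distant layers, since tokens may stop in between. This is why it avoids the exponential cost of the earlier approach.

Several ingredients have precedents. The mirror-space terminology follows [1], which also uses a high power against skewed weights. Our mirror values are rescaled path counts, and routing by path counts is known from algorithms for flows and matchings [7], [8], [9]. Carrying rounding errors forward goes back at least to the chairman assignment problem [10], and it appears in load balancing in [11]. The inner gates use the proposal method of [12]. The new components are the draining problem, the exchange of offered tokens for top tokens, and the weights (5), which keep the rounding loss bounded for each token.

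## V. Conclusion

Discrete locally optimal load balancing can be solved in $\mathrm{poly}(L,\Delta)$ rounds, deterministically and with short messages. Aggregation in the mirror space reduces exact termination to $O(L\log\Delta)$ halvings per layer, and credits achieve each halving with indivisible tokens. The result is theoretical, and we have not optimized its exponents. It remains open how close to linear in $L$ the complexity can be on general graphs.

## References

[1] R. Yang, H. Du, A. Wibisono, and P. Baker, "Aggregation in the mirror space (AIMS): Fast, accurate distributed machine learning in military settings," arXiv:2210.16181, 2022.

[2] L. Feuilloley, J. Hirvonen, and J. Suomela, "Locally optimal load balancing," in *Proc. DISC*, 2015.

[3] S. Brandt, B. Keller, J. Rybicki, J. Suomela, and J. Uitto, "Efficient load-balancing through distributed token dropping," in *Proc. SPAA*, 2021.

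[4] A. Balliu, S. Brandt, J. Hirvonen, D. Olivetti, M. Rabie, and J. Suomela, "Lower bounds for maximal matchings and maximal independent sets," *J. ACM*, vol. 68, 2021.

[5] M. Fischer, "Improved deterministic distributed matching via rounding," *Distrib. Comput.*, vol. 33, 2020.

[6] L. Barenboim, M. Elkin, S. Pettie, and J. Schneider, "The locality of distributed symmetry breaking," *J. ACM*, vol. 63, 2016.

[7] E. Cohen, "Approximate max-flow on small depth networks," *SIAM J. Comput.*, vol. 24, 1995.

[8] Z. Lotker, B. Patt-Shamir, and S. Pettie, "Improved distributed approximate matching," *J. ACM*, vol. 62, 2015.

[9] B. Haeupler, D. E. Hershkowitz, and T. Saranurak, "Maximum length-constrained flows and disjoint paths: Distributed, deterministic, and fast," in *Proc. STOC*, 2023.

[10] R. Tijdeman, "The chairman assignment problem," *Discrete Math.*, vol. 32, 1980.

[11] T. Friedrich, M. Gairing, and T. Sauerwald, "Quasirandom load balancing," *SIAM J. Comput.*, vol. 41, 2012.

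[12] M. Hańćkowiak, M. Karoński, and A. Panconesi, "On the distributed complexity of computing maximal matchings," in *Proc. SODA*, 1998.

## Appendix

### A. Proof of Lemma 5

We use induction on $j$, for all intervals at once. If $\phi_v(a)=0$, then $\phi_v$ vanishes on $J$ and there is nothing to prove. So assume $\phi_v(a)\ge1$.

Let $J_1$ be the set of iterations in $J$ in which $v$ is heavy and not retired. Let $J_2$ be the set in which it is light and not retired. On the rest of $J$ the weight is zero. By Lemma 4, $J_1$ is an initial segment of $J$, and it is empty when $j=1$.

On $J_2$ we have $\phi_v=1$. The slot issues a slot credit in each iteration of $J_2$ in which it is empty, so there are at most $K$ such iterations. In the others, $F_v\ge1$. Therefore

$$\sum_{\tau\in J_2}F_v(\tau)\ge\sum_{\tau\in J_2}\phi_v(\tau)-K.\tag{6}$$

This proves the lemma when $J_1$ is empty, and in particular when $j=1$.

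Suppose that $J_1$ is nonempty, so $j\ge2$. For $\tau\in J_1$ we have $\phi_v(\tau)=I_v(\tau)>1$. The rounding in $w_{uv}$ adds at most $d\delta=\frac1{2k}$ to $I_v(\tau)$. Hence

$$\theta\,\phi_v(\tau)\le\sum_uP_{uv}\phi_u(\tau)\le\phi_v(\tau)\qquad(\tau\in J_1),\tag{7}$$

where $u$ ranges over the parents of $v$. Apply Lemma 2 at each parent, then the induction hypothesis on $J_1$, and then (7):

$$\begin{aligned}
\sum_{\tau\in J_1}F_v(\tau)&\ge\sum_uP_{uv}\sum_{\tau\in J_1}F_u(\tau)-d^2\\
&\ge\theta^{j-1}\sum_{\tau\in J_1}\sum_uP_{uv}\phi_u(\tau)-2(j-1)K\sum_uP_{uv}\phi_u(a)-d^2\\
&\ge\theta^j\sum_{\tau\in J_1}\phi_v(\tau)-2(j-1)K\phi_v(a)-d^2.
\end{aligned}$$

Add (6) and use $K+d^2\le2K\le2K\phi_v(a)$. ∎

### B. Proof of Lemma 6

Fix an active child $v$ of $u$. Let $b_v(\tau)$ be the number of credits that it sends to $u$, and put

$$e_v(\tau)=b_v(\tau)-P_{uv}\phi_u(\tau)s_v(\tau).$$

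The fractional amount due to $u$ in the split at $v$ is $w_{uv}(\tau)s_v(\tau)$, which is at least $P_{uv}\phi_u(\tau)s_v(\tau)$. Once $v$ has retired, both $b_v$ and $s_v$ vanish. Lemma 2 therefore gives

$$\sum_{\tau=\sigma}^Te_v(\tau)\ge-d\qquad(1\le\sigma\le T).$$

Let $g(\tau)=1/\phi_u(\tau)$ for $1\le\tau\le T$, and let $g(0)=0$. The weight $\phi_u$ is positive and nonincreasing, so $g$ is nondecreasing. Summation by parts yields

$$\sum_{\tau=1}^Tg(\tau)e_v(\tau)=\sum_{\sigma=1}^T\big(g(\sigma)-g(\sigma-1)\big)\sum_{\tau=\sigma}^Te_v(\tau)\ge-d\,g(T).$$

Equivalently,

$$\sum_{\tau=1}^T\frac{b_v(\tau)}{\phi_u(\tau)}\ge P_{uv}S_v-\frac d{\phi_u(T)}.$$

Sum over the fewer than $d$ active children and use $c_u(\tau)\ge\sum_vb_v(\tau)$. ∎

### C. Proof of Proposition 1

We begin with two cases in which a slot collects many credits.

**Claim 1.** *Let $v$ be an active slot below the top layer. Then $S_v\ge K$ if either of the following holds:*

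1. *$\phi_v(T)=0$;*
2. *$v$ is in the last layer, and its gate is open at the end of the stage.*

*Proof.* In the first case, $v$ has issued $K$ slot credits. Each was issued in an iteration with $\phi_v=1$, so $S_v\ge K$.

In the second case we may assume $\phi_v(T)\ge1$. The gate has accepted every offer in full, so $c_v(\tau)\ge F_v(\tau)$ for all $\tau$. Divide the stage into $p$ intervals of length $12kK$. One of them, say $[a,b]$, satisfies $\phi_v(a)\le2\phi_v(b)$. Otherwise we would have $\phi_v(1)>2^p\phi_v(T)\ge d^k$, contrary to Lemma 4.

Since $\theta^\ell\ge1/2$, Lemma 5 gives

$$S_v\ge\frac1{\phi_v(a)}\sum_{\tau=a}^bF_v(\tau)\ge\frac{12kK\,\phi_v(b)}{2\phi_v(a)}-2kK\ge kK\ge K.\qquad∎$$

Let $N'_u$ be the path count at the end of the stage, and put $\pi_u=N'_u/N_u\in[0,1]$ for active $u$. This is the ratio of the new mirror value to the old one. Inactive slots have $N'_v=0$. By linearity in the mirror space, every active $u$ above the last layer satisfies

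$$\pi_u=\sum_vP_{uv}\pi_v.\tag{8}$$

We show by downward induction on $j\ge1$ that every active slot $u$ in layer $j$ satisfies

$$S_u\ge K\pi_u-(\ell-j)d^2.\tag{9}$$

In the last layer, either $\pi_u=0$ or the second case of Claim 1 applies. Now let $j<\ell$. If $\phi_u(T)=0$, the first case of Claim 1 gives (9). Otherwise $\phi_u(T)\ge1$, and (9) follows from Lemma 6, the induction hypothesis and (8).

Now let $t$ be an active top slot that is occupied at the end of the stage. It was occupied throughout. By Step 4 it never received a credit, so $S_t=0$. Apply Lemma 6 with $\phi_t=1/d$, followed by (9) and (8):

$$0\ge K\pi_t-(\ell-1)d^2-d^3.$$

Hence $K\pi_t<(k+d)d^2=K/2$, so $\pi_t<1/2$. ∎

### D. Proof of Theorem 2

Call the cut *separated* if every lower slot reachable from an occupied upper slot is occupied.

**Claim 2.** *If a set $C$ of slots is fully occupied and no arc leaves $C$, then $C$ remains fully occupied after any descent. Moreover, a separated cut remains separated after any descent.*

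*Proof.* The net flow into $C$ is nonnegative, which proves the first statement.

For the second, let $R$ be the set of slots reachable from occupied upper slots. The lower part of $R$ is fully occupied and no arc leaves it, so it stays fully occupied. The upper slots outside $R$ are empty. No arc enters that set from outside, so they stay empty. After the descent, every occupied upper slot thus lies in $R$, and so does every slot reachable from it. ∎

**Each outer iteration is a descent.** By Lemma 3, the inner run moves empty slots along reversed arcs and removes the accepted number of them at each inner gate. Read in the original direction, this is a nonnegative flow of tokens. The number of tokens entering at a slot $v$ of the first lower layer is the total granted to $v$.

Place each grant on the arc between the two slots involved. The total leaving a slot $u$ of the last upper layer is then the answer of its outer gate. This answer lies between zero and the offer, as Assumption 2 requires. The outer iteration delivers exactly this number of tokens through that gate. The upper flow, the grants and the lower flow therefore add up to a descent.

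**The outer run separates the cut.** Suppose that the outer gate at $u$ closes in some iteration. Its quota was then positive throughout the corresponding inner run. An inner gate accepts less than its offer only after all of its parents have exhausted their quotas. Hence the inner gates at all children of $u$ stayed open.

By Theorem 1, applied to that inner run, every lower slot reachable from $u$ is occupied when the run ends. No arc leaves this set of slots, so by Claim 2 it stays fully occupied.

After the outer run, consider a path from an occupied upper slot to a lower slot. It passes through some slot $u$ of the last upper layer. By Theorem 1, the gate at $u$ is closed. The path therefore ends in an occupied slot, and the cut is separated.

**The recursion settles the graph.** By induction on $k$, the two recursive calls settle the upper and lower parts. They are descents, so the cut stays separated by Claim 2. Thus no arc, within a part or across the cut, leads from an occupied slot to an empty one.

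**Rounds.** Each inner iteration takes $O(k+d)$ rounds, including the answers of the gates. There are $O(M)$ inner iterations for each of the $O(M)$ outer iterations. Separating the cut therefore takes

$$O\big(M^2(k+d)\big)=O\big(k^8(k+d)^3d^4\log^4d\big)$$

rounds. At recursion depth $i$ there are at most $2^i$ nontrivial calls, each on at most $2k/2^i$ layers. Their costs form a convergent geometric series, so the total has the same order.

The schedule depends only on $k$ and $d$, so no termination detection is needed. Sweeps and recursive calls run one after another. Hence each round uses only the arcs between one pair of consecutive layers.

**Messages and computation.** Path counts and batch sizes are at most $d^k$, by induction on the layer. Quotas and demands are bounded by batch sizes. A last-layer slot has at most $d^k+1$ credits, and the maximum credit count grows by a factor of at most $d$ per layer, apart from a single slot credit. Credit counts are therefore $d^{O(k)}$, and they bound the token counts in Step 4. A weight $w_{uv}$ is sent as the integer $w_{uv}/\delta\le2kd^{k+1}$.

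Units, credits and tokens are interchangeable within their kind, so only their numbers are transmitted. Every message thus has $O(k\log d)$ bits. A carry is a sum of at most $T$ rationals of $O(k\log d)$ bits each. The choices in (4) and in Steps 4 and 5 are made by filling the available counts in port order. All local computation is therefore polynomial in $k$ and $d$. ∎
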